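\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\mbA{\mathbf{A}}
\def\mbC{\mathbf{C}}
\def\mbH{\mathbf{H}}
\def\mbX{\mathbf{X}}
\def\mbY{\mathbf{Y}}
\def\mbZ{\mathbf{Z}}
\def\one{\mathbf{1}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cK{\mathcal{K}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cZ{\mathcal{Z}}
\def\cD{\mathcal{D}}
\def\cQ{\mathcal{Q}_{\Delta}}
\def\Var{\operatorname{Var}}

\begin{document}

\title{From Entry Sampling to Arbitrary Encoders:\\
Sharp Dimension Bounds for Nearly Isometric $\ell_1$ Embeddings
of Bounded Rank-$r$ Matrices, $r\geq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eamaz, Yeganegi, and Soltanalian showed that sampling and quantizing a few entries nearly preserves the normalized entrywise $\ell_1$ distances among all bounded $n_1\times n_2$ matrices of rank at most $r$. We determine how far this embedding can be improved when the encoder is an arbitrary map into $\ell_1^m$ that may read the whole matrix. For $r\geq2$, multiplicative distortion $\varepsilon$, and additive distortion $\delta$ relative to the entry bound, both below a universal constant, the least possible $m$ is of order
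\[
\min\left\{n_1n_2,\ \frac{r(n_1+n_2)}{\delta(\varepsilon+\delta)}\right\}.
\]
Finely quantized entry sampling attains this order. For $r=1$ we prove the same formula when $\delta\geq e^{-c_0/\varepsilon}$, with $c_0$ a universal constant; this covers purely additive distortion. In particular, embedding the matrices of rank at most two with a small constant multiplicative distortion and no additive term requires order $n_1n_2$ dimensions.
\end{abstract}

\section{Introduction}
A matrix of rank $r$ is described by about $r(n_1+n_2)$ parameters, and matrix completion exploits this to infer it from a small share of its entries. In a digital system the observed entries are also rounded, sometimes to a single bit \cite{davenport}. Adding a uniform dither before rounding makes each quantized entry an unbiased estimate of the true one.

A geometric way to analyze such a system is to show that acquisition nearly preserves distances. Let $\cK^r$ be the set of $n_1\times n_2$ matrices of rank at most $r$ with entries in $[-\alpha,\alpha]$, and let $d(\mbX,\mbY)=\|\mbX-\mbY\|_1/(n_1n_2)$. Let $\cD(\mbX,\mbY)$ be the mean absolute difference between $m$ sampled entries after dithered quantization with resolution $\Delta$. Eamaz, Yeganegi, and Soltanalian \cite{source} obtain, with high probability,
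\begin{equation}
\label{eq:source}
\sup_{\mbX,\mbY\in\cK^r}\left|\cD(\mbX,\mbY)-d(\mbX,\mbY)\right|\lesssim\delta(\alpha+\Delta)
\end{equation}
once $m$ exceeds $\delta^{-2}r(n_1+n_2)$ by a logarithmic factor. This is the additive form of their Proposition~1, from which their $\ell_1$ recovery guarantee follows. We ask whether any map at all can do better.

\subsection{Related Works}
Quantized embeddings of Euclidean sets by random projections were developed in \cite{plan,oymak}. Jacques \cite{jacques} gave guarantees for dithered quantizers in which multiplicative and additive distortions appear together, and \cite{source} adapts his method to entry sampling. For Gaussian hyperplane tessellations, sharp estimates with lower bounds were proved in \cite{dms}; these concern one family of random maps. The recent lower bounds of \cite{cmy} concern recovery error in one-bit compressed sensing rather than distortion.

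Lower bounds against arbitrary maps are known for Euclidean targets \cite{alon,larsen,iwen}. For binary targets, the closest result is due to Yi, Caramanis, and Price \cite[Theorem~3.3]{yi}. They exhibit $2N$ points on a sphere that need order $\log N/(\delta^2\log(1/\delta))$ bits at additive distortion $\delta$. For $\ell_1$ targets, there are $N$-point sets that need polynomially many dimensions at constant distortion \cite{brinkman,andoni,regev}. The binary and $\ell_1$ results use point sets designed to be hard, whereas our set and metric are prescribed. The classical results for structured sets are positive. Sparse vectors embed almost isometrically in $\ell_1$ with dimension nearly proportional to the sparsity \cite{berinde}. Matrices of rank $r$ embed in the Frobenius norm with dimension $O(r(n_1+n_2))$ at any fixed distortion \cite{candesplan}.

Our proofs borrow several ideas. Fourier analysis on the cube is an established tool for $L_1$ nonembeddability \cite{khotnaor}. Deducing the structure of level sets from near-equality in the triangle inequality is the theme of \cite{cheeger,leerag}. Lemma~\ref{lem:boolean} is a weak bilinear case of the junta theorems of \cite{fkn,kindler}, for which we include a short proof. Our upper bounds combine sign-pattern counting \cite{srebro}, localization as in \cite{negahban}, and the regularization of sparse random graphs \cite{llv}.

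\subsection{Motivations}
The encoder behind \eqref{eq:source} ignores most of the matrix and treats the remaining entries one at a time. An encoder that sees all of $\mbX$ could factorize it, mix its entries, or quantize them jointly. Indeed, a net of $\cK^r$ describes $\mbX$ to accuracy $\delta\alpha$ with $O(r(n_1+n_2)\log(n_1n_2/\delta))$ bits. Thus the size of $\cK^r$ does not explain the factor $\delta^{-2}$. Moreover, \cite{berinde,candesplan} suggest that a better map might remove the additive term altogether. We show that, if distances are to be read through the $\ell_1$ norm, the factor $\delta^{-2}$ is unavoidable, and so is the additive term when $r\geq2$ and the distortion is small.

\subsection{Contribution}
We prove dimension lower bounds for every map from $(\cK^r,d)$ into $\ell_1^m$ whose two distortions lie below a universal constant (Theorems~\ref{thm:main} and~\ref{thm:one}). We then remove the logarithm from \eqref{eq:source} and give a version that scales with the distance (Theorem~\ref{thm:upper}). Together these determine the optimal dimension up to universal constants for all $r\geq2$ (Theorem~\ref{thm:order}). For $r=1$ they do so when $\delta\geq e^{-c_0/\varepsilon}$; we leave the remaining rank-one range open. To our knowledge, no sharp lower bound against arbitrary maps was known for this metric space.

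\subsection{Notation}
We assume $1\leq r\leq n_2\leq n_1$ and put $\nu=n_1+n_2$. For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise norms, while $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_\star$, and $\|\cdot\|$ are the Frobenius, nuclear, and spectral norms. The all-ones vector is $\one$, and $[m]=\{1,\dots,m\}$. For a map $F$ into $\R^m$, $F_l$ is its $l$-th coordinate and $F_I$ collects the coordinates in $I\subset[m]$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only positive universal constants, which we do not optimize. We set $1/0=\infty$.

For a function $g$ on a cube $\{\pm1\}^n$ with the uniform measure, write $x^S=\prod_{i\in S}x_i$ and $\widehat g(S)=\E[g(x)x^S]$. The point $z^{(b)}$ is $z$ with its $b$-th sign reversed.

\section{Quasi-Isometry for Arbitrary Encoders}
This section defines the embeddings under study, states the structural fact behind our lower bounds, and then gives the bounds themselves.

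\subsection{The Embedding Dimension}
\begin{definition}
A map $f:\cK^r\to\R^m$ is an \emph{$(\varepsilon,\delta)$-embedding} if
\begin{equation}
\label{eq:def}
\bigl|\|f(\mbX)-f(\mbY)\|_1-d(\mbX,\mbY)\bigr|\leq\varepsilon\,d(\mbX,\mbY)+\delta\alpha
\qquad\text{for all }\mbX,\mbY\in\cK^r.
\end{equation}
The least $m$ for which such a map exists is $m^\star_r(\varepsilon,\delta)$.
\end{definition}
The map need not be linear or continuous, and normalizing factors are absorbed into it. The definition includes adaptive sampling, vector quantization, and binary codes with a rescaled Hamming distance. It also includes every successful realization of a random encoder.

\subsection{The Spreading Property}
For integers $n,k,L\geq1$, consider the $n\times kL$ sign matrices
\begin{equation}
\cZ(n,k,L)=\left\{\bigl[u_1v_1^{\top},\dots,u_kv_k^{\top}\bigr]:\ u_i\in\{\pm1\}^n,\ v_i\in\{\pm1\}^L\right\}.
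\end{equation}
They have rank at most $k$. We equip them with the distance $h(\mbZ,\mbZ')=\|\mbZ-\mbZ'\|_1/(nkL)\in[0,2]$. The next result says that a near-isometry must spread the difference between $\mbZ$ and $-\mbZ$ over many coordinates, however large the target dimension is.

\begin{proposition}
\label{prop:spread}
There is a universal $\gamma_0>0$ with the following property. Let $0\leq\gamma\leq\gamma_0$, and let $F:\cZ(n,k,L)\to\R^m$ satisfy
\begin{equation}
\label{eq:gamma}
\bigl|\|F(\mbZ)-F(\mbZ')\|_1-h(\mbZ,\mbZ')\bigr|\leq\gamma
\qquad\text{for all }\mbZ,\mbZ'.
\end{equation}
If $I\subset[m]$ satisfies $\|F_I(\mbZ_0)-F_I(-\mbZ_0)\|_1\geq1/24$ for some $\mbZ_0\in\cZ(n,k,L)$, then
\begin{equation}
|I|\gtrsim nk\min\{L,\gamma^{-2}\}.
\end{equation}
\end{proposition}
The proof, in Appendix~\ref{app:spread}, shows that $F$ must resemble entry sampling. Apart from level sets of total weight $O(\gamma)$, all level sets of a given coordinate are correlated with one fixed entry of $\mbZ$. A discrepancy argument then shows that many different entries are needed.

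\subsection{Dimension Lower Bounds}
The next two theorems hold with the same sufficiently small universal constant $c_0>0$.

\begin{theorem}
\label{thm:main}
For $r\geq2$ and $\varepsilon,\delta\in[0,c_0]$,
\begin{equation}
\label{eq:main}
m^\star_r(\varepsilon,\delta)\gtrsim\min\left\{n_1n_2,\ \frac{r(n_1+n_2)}{\delta(\varepsilon+\delta)}\right\}.
\end{equation}
\end{theorem}
Appendix~\ref{app:main} proves this by dividing the columns into groups and giving each group its own set of output coordinates. One unit of rank selects the signs of the groups. The other $r-1$ units place a copy of $\cZ$ inside a single group, where Proposition~\ref{prop:spread} applies. In rank one these two roles cannot be played at once, and we obtain the following bound instead.

\begin{theorem}
\label{thm:one}
For $\varepsilon,\delta\in[0,c_0]$,
\begin{equation}
\label{eq:one}
m^\star_1(\varepsilon,\delta)\gtrsim n_1\min\left\{n_2,\ \frac1{\delta(\varepsilon+\delta)},\ \frac{e^{c_0/\varepsilon}}{(\varepsilon+\delta)^2}\right\}.
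\end{equation}
In particular, \eqref{eq:main} holds for $r=1$ whenever $\delta\geq e^{-c_0/\varepsilon}$, which includes $\varepsilon=0$.
\end{theorem}
The proof is in Appendix~\ref{app:one}. Both theorems use \eqref{eq:def} only for matrices with entries in $\{0,\pm\alpha\}$. We record the two extreme cases.

\begin{corollary}
\label{cor:add}
Let $r\geq1$ and $m\leq c\,n_1n_2$. Every map $f:\cK^r\to\R^m$ satisfies
\begin{equation}
\sup_{\mbX,\mbY\in\cK^r}\bigl|\|f(\mbX)-f(\mbY)\|_1-d(\mbX,\mbY)\bigr|
\gtrsim\alpha\min\left\{1,\sqrt{\frac{r(n_1+n_2)}m}\right\}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Denote the supremum by $\delta\alpha$. If $\delta\leq c_0$, Theorems~\ref{thm:main} and~\ref{thm:one} with $\varepsilon=0$ give $m\gtrsim\min\{n_1n_2,r\nu/\delta^2\}$. For small $c$, the minimum must be the second term.
\end{IEEEproof}

\begin{corollary}
\label{cor:mult}
For $r\geq2$, every $(c_0,0)$-embedding of $\cK^r$ has dimension $m\gtrsim n_1n_2$.
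\end{corollary}
This is Theorem~\ref{thm:main} with $\delta=0$. Although $\cK^2$ has at most $2(n_1+n_2)$ parameters, near-isometric embeddings in $\ell_1$ can reduce its ambient dimension only by a constant factor.

These statements concern distance preservation. Corollary~\ref{cor:add} shows that the additive embedding argument of \cite[Theorem~2]{source} cannot certify a rate better than $m^{-1/2}$ with any encoder in this range of $m$. It does not say that $m^{-1/2}$ is the best rate of recovery.

\section{Matching Estimates for Quantized Entry Sampling}
We now show that the encoder of \cite{source} meets the lower bounds.

\subsection{Sampling and Dithered Quantization}
We use the Bernoulli form of uniform sampling: each position belongs to $\Omega$ independently with probability $p=m/(n_1n_2)$. Let $\cQ(x)=\Delta(\lfloor x/\Delta\rfloor+\frac12)$, draw independent dithers $\tau_{i,j}$ uniformly from $[-\Delta/2,\Delta/2]$, and set
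\begin{equation}
\label{eq:enc}
f_\Omega(\mbX)=\frac1m\bigl(\cQ(X_{i,j}+\tau_{i,j})\bigr)_{(i,j)\in\Omega},
\qquad
\cD(\mbX,\mbY)=\|f_\Omega(\mbX)-f_\Omega(\mbY)\|_1.
\end{equation}
Since $\cQ$ is monotone and $\E\cQ(x+\tau)=x$, we have $\E\cD=d$, as in \cite{source}.

\begin{theorem}
\label{thm:upper}
Let $r\geq1$, $\Delta>0$, and $r\nu\leq m\leq n_1n_2$, and put $\kappa=r\nu/m$. With probability at least $1-3e^{-r\nu/3}$, we have $|\Omega|\leq2m$ and, for all $\mbX,\mbY\in\cK^r$,
\begin{align}
|\cD(\mbX,\mbY)-d(\mbX,\mbY)|&\leq C(\alpha+\Delta)\sqrt\kappa,\label{eq:up1}\\
|\cD(\mbX,\mbY)-d(\mbX,\mbY)|&\leq C\left(\sqrt{\kappa\alpha\,d(\mbX,\mbY)}+\kappa\alpha\right)+2\Delta.\label{eq:up2}
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:upper}. For $\Delta=3\alpha$, each coordinate of $f_\Omega$ takes only two values. By \eqref{eq:up1} and Corollary~\ref{cor:add}, when $r\nu\leq m\leq c\,n_1n_2$, one-bit entry sampling has the smallest possible order of additive distortion, even among maps with real-valued coordinates.

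\subsection{The Optimal Dimension}
\begin{theorem}
\label{thm:order}
Let $\varepsilon,\delta\in[0,c_0]$. If $r\geq2$, or if $r=1$ and $\delta\geq e^{-c_0/\varepsilon}$, then
\begin{equation}
m^\star_r(\varepsilon,\delta)\asymp\min\left\{n_1n_2,\ \frac{r(n_1+n_2)}{\delta(\varepsilon+\delta)}\right\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The lower bound is given by Theorems~\ref{thm:main} and~\ref{thm:one}. The rescaled identity shows $m^\star_r\leq n_1n_2$. We may therefore assume that $\delta>0$ and that $m=\lceil C_1r\nu/(\delta(\varepsilon+\delta))\rceil\leq n_1n_2$, where $C_1$ is a large constant. Take $\Delta=\delta\alpha/4$. Since $d\leq2\alpha$,
\[
\sqrt{\kappa\alpha d}\leq\frac{\delta\alpha+(\varepsilon+\delta)d}{2\sqrt{C_1}}
\leq\frac{3\delta\alpha+\varepsilon d}{2\sqrt{C_1}},
\qquad \kappa\alpha\leq\frac{\delta\alpha}{C_1}.
\]
Thus \eqref{eq:up2} implies \eqref{eq:def}, in dimension at most $2m$. The event in Theorem~\ref{thm:upper} has positive probability, because $\nu\leq m\leq\nu^2/4$ forces $\nu\geq4$.
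\end{IEEEproof}

\appendices
\section{Proof of Proposition~\ref{prop:spread}}
\label{app:spread}
We need the following lemma, which is proved in Appendix~\ref{app:boolean}.
\begin{lemma}
\label{lem:boolean}
Let $g(u,v)$ be a $\{\pm1\}$-valued function of two sign vectors, and let $\mbC=[c_{aj}]$ with $c_{aj}=\E[g(u,v)u_av_j]$. If $\|\mbC\|_{\mathrm F}^2\geq1-10^{-6}$, then $\|\mbC\|_{\max}\geq1/12$.
\end{lemma}

Put $N=nk$. Concatenate the left factors of a matrix in $\cZ$ into $u\in\{\pm1\}^N$ and the right factors into $v\in\{\pm1\}^{kL}$. From now on, $u_a$ and $v_j$ denote single signs. We regard $F$ and $h$ as functions of $x=(u,v)$. The point $\bar x=(-u,v)$ represents the negative of the matrix represented by $x$, and $xs$ denotes a coordinatewise product.

Let $\cB$ be the family of pairs $\{a,j\}$ consisting of one index of $u$ and one index of $v$. Define $W^0(S)=1/(NL)$ if $S\in\cB$ and both indices lie in the same block, and $W^0(S)=0$ otherwise. Then $W^0$ has total mass one, and
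\begin{equation}
h(x,xs)=\sum_SW^0(S)(1-s^S).
\end{equation}
All sums over $S$ in this appendix exclude $S=\emptyset$.

\emph{Step 1: The spectrum of the level sets.}
For $l\in[m]$ and $t\in\R$, let $g_{l,t}(x)=1$ if $F_l(x)>t$ and $g_{l,t}(x)=-1$ otherwise. Define
\[
W_l(S)=\frac12\int_\R\widehat g_{l,t}(S)^2\,dt,\qquad W=\sum_{l\in[m]}W_l.
\]
The integrals are finite because $g_{l,t}$ is constant for large $|t|$. We have $|F_l(x)-F_l(y)|=\frac12\int(1-g_{l,t}(x)g_{l,t}(y))\,dt$, so Parseval's identity gives
\begin{equation}
\label{eq:parseval}
\E_x|F_l(x)-F_l(xs)|=\sum_SW_l(S)(1-s^S).
\end{equation}
By \eqref{eq:gamma}, it follows that
\begin{equation}
\label{eq:test0}
\Bigl|\sum_S(W-W^0)(S)(1-s^S)\Bigr|\leq\gamma\qquad\text{for all }s.
\end{equation}
Averaging over uniform $s$ shows $|\sum_SW(S)-1|\leq\gamma$. Hence
\begin{equation}
\label{eq:test}
\Bigl|\sum_S(W-W^0)(S)s^S\Bigr|\leq2\gamma\qquad\text{for all }s.
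\end{equation}

\emph{Step 2: Almost all the mass is bilinear.}
Take $s=(-\one,\one)$ in \eqref{eq:test0}. The sets with an odd number of $u$-indices have $W$-mass at least $1-\gamma/2$, so those with an even number have mass at most $3\gamma/2$. The same holds for $v$. The sets that are even in at least one of $u,v$ therefore have mass at most $3\gamma$.

Every other set outside $\cB$ has at least four elements; let $w$ be their total mass. Average \eqref{eq:test} over $s$ with independent coordinates of mean $1/2$. This gives
\[
\frac14-2\gamma\leq\sum_SW(S)2^{-|S|}\leq\frac{3\gamma}2+\frac{1+\gamma-w}4+\frac w{16}.
\]
Thus $w\leq20\gamma$, and
\begin{equation}
\label{eq:off}
\sum_{S\notin\cB}W(S)\leq23\gamma.
\end{equation}

\emph{Step 3: Few pairs carry little mass.}
Write $W_{aj}=W(\{a,j\})$, and likewise for $W^0$. Combine \eqref{eq:test} with \eqref{eq:off} and maximize over the signs $s_a$. For every choice of the signs $s_j$, we obtain
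\[
\sum_a\Bigl|\sum_j(W_{aj}-W^0_{aj})s_j\Bigr|\leq25\gamma.
\]
We use this twice. First set all $s_j=1$. Then average over uniform $s_j$, using Khintchine's inequality $\E|\sum_jy_js_j|\geq\|y\|_2/\sqrt2$. Each row of $W^0$ has sum $1/N$ and Euclidean norm $1/(N\sqrt L)$, so
\begin{equation}
\label{eq:rows}
\sum_a\Bigl|\sum_jW_{aj}-\frac1N\Bigr|\leq25\gamma,
\qquad
\sum_a\Bigl(\sum_jW_{aj}^2\Bigr)^{1/2}\leq\omega:=36\gamma+L^{-1/2}.
\end{equation}
Let $\cE\subset\cB$ and $T>0$. At most $|\cE|/T$ indices $a$ belong to more than $T$ pairs of $\cE$. Apply the first bound of \eqref{eq:rows} to these indices, and Cauchy--Schwarz with the second bound to the others. The result is
\begin{equation}
\label{eq:few}
\sum_{S\in\cE}W(S)\leq\frac{|\cE|}{TN}+25\gamma+\omega\sqrt T.
\end{equation}

\emph{Step 4: The coordinates in $I$ carry constant mass.}
For any $x,y$ we have $h(x,y)+h(y,\bar x)=2=h(x,\bar x)$. By \eqref{eq:gamma},
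\[
\|F(x)-F(y)\|_1+\|F(y)-F(\bar x)\|_1\leq\|F(x)-F(\bar x)\|_1+3\gamma.
\]
The same inequality holds for $F_I$, by the triangle inequality on the coordinates outside $I$. Let $x_0$ represent $\mbZ_0$, and add the inequalities for $y=x_0$ and $y=\bar x_0$. The resulting left side is at least $2\|F_I(x_0)-F_I(\bar x_0)\|_1$. Therefore $\|F_I(x)-F_I(\bar x)\|_1\geq1/24-3\gamma$ for every $x$. By \eqref{eq:parseval},
\begin{equation}
\label{eq:mass}
\frac12\sum_{l\in I}\int_\R\Var(g_{l,t})\,dt=\sum_{l\in I}\sum_SW_l(S)\geq\frac1{48}-2\gamma.
\end{equation}

\emph{Step 5: Each coordinate selects one pair.}
Put $\eta=10^{-7}$. Let $G_l$ be the set of levels $t$ for which $g_{l,t}$ is nonconstant and
\[
\sum_{S\in\cB}\widehat g_{l,t}(S)^2\geq(1-\eta)\Var(g_{l,t}).
\]
By \eqref{eq:off}, the other levels contribute at most $23\gamma/\eta$ to \eqref{eq:mass}. For small $\gamma_0$, we thus have
\begin{equation}
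\label{eq:good}
\frac12\sum_{l\in I}\int_{G_l}\Var(g_{l,t})\,dt\geq\frac1{96}.
\end{equation}
Let $t\in G_l$, $g=g_{l,t}$, and $\mu=\E g$. The Fourier weight of $g$ on sets that are odd in $u$ equals $\mathbb P(g(x)\neq g(\bar x))$. The less frequent value of $g$ has probability $(1-|\mu|)/2$. Consequently,
\[
(1-\eta)(1-\mu^2)\leq\mathbb P\bigl(g(x)\neq g(\bar x)\bigr)\leq1-|\mu|.
\]
Since $|\mu|<1$, this implies $|\mu|\leq2\eta$. In particular, $g$ satisfies the hypothesis of Lemma~\ref{lem:boolean}.

For each $l\in I$ with $G_l\neq\emptyset$, choose $t_l\in G_l$ and $S_l\in\cB$ with $|\widehat g_{l,t_l}(S_l)|\geq1/12$. The functions $g_{l,t}$ are pointwise monotone in $t$. Hence, for every $t\in G_l$,
\[
\E|g_{l,t}-g_{l,t_l}|=|\E g_{l,t}-\E g_{l,t_l}|\leq4\eta,
\]
and so $|\widehat g_{l,t}(S_l)|\geq1/13$. Let $\cE$ be the set of the chosen pairs, so that $|\cE|\leq|I|$. Since variances are at most one, \eqref{eq:good} gives
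\[
\sum_{S\in\cE}W(S)\geq\sum_{l\in I:\,G_l\neq\emptyset}W_l(S_l)\geq\beta:=\frac1{96\cdot169}.
\]
Finally, require $25\gamma_0\leq\beta/3$ and take $T=(\beta/(3\omega))^2$ in \eqref{eq:few}. We conclude that
\[
|I|\geq|\cE|\geq\frac{\beta^3N}{27\omega^2}\gtrsim nk\min\{L,\gamma^{-2}\}.
\]

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We use the $L_1$ Poincar\'e inequality on the cube.
\begin{lemma}[\cite{benefraim}; see also \cite{ivanisvili}]
\label{lem:poincare}
Every $\phi:\{\pm1\}^q\to\R$ satisfies
\[
\E|\phi-\E\phi|\leq\frac\pi4\,\E\Bigl(\sum_{b=1}^q\bigl(\phi(z)-\phi(z^{(b)})\bigr)^2\Bigr)^{1/2}.
\]
\end{lemma}

By scaling, we take $\alpha=1$ here and in the remaining appendices. Let $f:\cK^r\to\R^m$ be an $(\varepsilon,\delta)$-embedding. We may assume $\delta>0$, since the case $\delta=0$ follows by letting $\delta\downarrow0$. Put $\xi=\varepsilon+\delta$, and choose $c_0$ small enough that $4\xi\leq\min\{1,\gamma_0\}$. Define
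\[
k=r-1,\qquad M=\left\lfloor\frac{n_2}k\right\rfloor,\qquad
L=\left\lceil\frac{M\delta}\xi\right\rceil,\qquad
q=\left\lfloor\frac ML\right\rfloor,\qquad \sigma=\frac{kL}{n_2}.
\]
Then $1\leq L\leq M$, $kM\geq n_2/2$, $q\geq M/(2L)$, and $\delta\leq2\xi\sigma$.

Choose disjoint groups $J_1,\dots,J_q$ of $kL$ columns each. For $z\in\{\pm1\}^q$, let $\mbX(z)$ have all entries equal to $z_b$ in the columns of $J_b$, and zeros in any unused columns. This matrix has rank one. Set $D_b(z)=f(\mbX(z))-f(\mbX(z^{(b)}))\in\R^m$. From \eqref{eq:def} and $\delta\leq2\xi\sigma$,
\begin{equation}
\label{eq:edges}
\|D_b(z)\|_1\leq3\sigma,\qquad\|f(\mbX(z))-f(\mbX(-z))\|_1\geq q\sigma.
\end{equation}

Apply Lemma~\ref{lem:poincare} to each coordinate of $f(\mbX(z))$, and use $\E|\phi(z)-\phi(-z)|\leq2\E|\phi-\E\phi|$. Summing over the coordinates shows that some $z$, now fixed, satisfies
\[
\frac{q\sigma}2\leq\sum_l\Bigl(\sum_bD_{b,l}^2\Bigr)^{1/2}
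\leq\Bigl(\sum_l\max_b|D_{b,l}|\Bigr)^{1/2}\Bigl(\sum_{l,b}|D_{b,l}|\Bigr)^{1/2}.
\]
The last sum is at most $3q\sigma$ by \eqref{eq:edges}. Assign each coordinate $l$ to one index $b$ maximizing $|D_{b,l}|$. This partitions $[m]$ into sets $I_1,\dots,I_q$ with
\[
\sum_{b=1}^q\ \sum_{l\in I_b}|D_{b,l}|\geq\frac{q\sigma}{12}.
\]
Each inner sum is at most $3\sigma$. Hence at least $q/72$ indices $b$ have inner sum at least $\sigma/24$.

Fix such a $b$. For $\mbZ\in\cZ(n_1,k,L)$, let $\mbX_{\mbZ}$ be obtained from $\mbX(z)$ by replacing the columns of $J_b$ with $\mbZ$. Its rank is at most $1+k=r$, and $d(\mbX_{\mbZ},\mbX_{\mbZ'})=\sigma h(\mbZ,\mbZ')$. Since $2\varepsilon+\delta/\sigma\leq4\xi$, the map $F(\mbZ)=f(\mbX_{\mbZ})/\sigma$ satisfies \eqref{eq:gamma} with $\gamma=4\xi$. For $\mbZ_0=z_b\one\one^\top$, we have $F(\mbZ_0)-F(-\mbZ_0)=D_b/\sigma$. Proposition~\ref{prop:spread} therefore gives $|I_b|\gtrsim n_1k\min\{L,\xi^{-2}\}$.

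The sets $I_b$ are disjoint, so
\[
m\gtrsim q\,n_1k\min\{L,\xi^{-2}\}\gtrsim n_1k\min\left\{M,\frac M{L\xi^2}\right\}.
\]
If $L=1$, the last minimum is $M$. If $L\geq2$, then $L\leq2M\delta/\xi$, and so $M/(L\xi^2)\geq1/(2\delta\xi)$. In both cases \eqref{eq:main} follows from $kM\geq n_2/2$ and $k\geq r/2$.

\section{Proof of Theorem~\ref{thm:one}}
\label{app:one}
Let $f:\cK^1\to\R^m$ be an $(\varepsilon,\delta)$-embedding. As before, assume $\delta>0$, put $\xi=\varepsilon+\delta$, and let $4\xi\leq\min\{1,\gamma_0\}$. Let $q$ be the largest power of two, possibly $1$, with
\[
q\leq\min\{n_2,\ \xi/\delta,\ e^{c_0/\varepsilon}\}.
\]
If $\delta\geq\varepsilon$ then $q\leq2$, and otherwise $\xi\leq2\varepsilon$. In either case,
\begin{equation}
\label{eq:depth}
\xi\log_2q\leq3c_0.
\end{equation}
Put $L=\lfloor n_2/q\rfloor$ and $\sigma=L/n_2\geq1/(2q)$. Then $\delta\leq2\xi\sigma$.

Place $q$ disjoint groups $J_1,\dots,J_q$ of $L$ columns at the leaves of a complete binary tree. Identify each node $J$ with the union of the groups below it. Let $\mbX_J$ have ones in the columns of $J$ and zeros elsewhere, and put
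\[
\sigma_J=|J|/n_2,\qquad\mu_J(l)=|f_l(\mbX_J)-f_l(-\mbX_J)|.
\]
By \eqref{eq:def}, $\sigma_J\leq\sum_l\mu_J(l)\leq3\sigma_J$.

Consider a node $J$ with children $J'$ and $J''$. The nine matrices $a\mbX_{J'}+b\mbX_{J''}$, with $a,b\in\{-1,0,1\}$, belong to $\cK^1$. We identify them with the points $(a,b)$ of a grid. The map $f$ changes each of their distances by at most $4\xi\sigma_J$. Call a triple $(A,B,C)$ of grid points \emph{aligned} if $d(A,B)+d(B,C)=d(A,C)$. For a coordinate $l$, abbreviate $|AB|=|f_l(A)-f_l(B)|$, and let $e_J(l)$ be the maximum of $|AB|+|BC|-|AC|$ over aligned triples. For each triple these quantities are nonnegative, and their sum over $l$ is at most $12\xi\sigma_J$. Therefore
\begin{equation}
\label{eq:defect}
\sum_le_J(l)\leq12\cdot9^3\,\xi\sigma_J.
\end{equation}

We claim that
\begin{equation}
\label{eq:child}
\max\{\mu_{J'}(l),\mu_{J''}(l)\}\geq\mu_J(l)-\tfrac32e_J(l).
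\end{equation}
Write $e=e_J(l)$. If $A,B,C,D$ are the corners of an axis-parallel rectangle in cyclic order, then any three consecutive corners are aligned. Hence
\[
|AB|+|BC|\leq|AD|+|DC|+e,\qquad|DA|+|AB|\leq|DC|+|CB|+e.
\]
Adding these gives $|AB|\leq|CD|+e$. Each side of the outer square is opposite, in a rectangle, to one of the two middle segments of the grid. Thus every outer side has length at most $\max\{\mu_{J'}(l),\mu_{J''}(l)\}+e$ under $f_l$. Now let $A,B,C,D$ be the outer corners, with $A=(1,1)$. Since $|BA|+|AD|\leq|BD|+e$, the number $f_l(A)$ lies within $e/2$ of the interval between $f_l(B)$ and $f_l(D)$. It follows that $\mu_J(l)=|AC|\leq\max\{|BC|,|DC|\}+e/2$, which proves \eqref{eq:child}.

Send each coordinate $l$ from the root to a leaf, always moving to a child with the larger value of $\mu(l)$. Let $I_b$ be the set of coordinates that reach $J_b$. The values $\sigma_J$ on each level of the tree sum to $q\sigma$. By \eqref{eq:depth}--\eqref{eq:child}, for small $c_0$,
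\[
\sum_{b=1}^q\ \sum_{l\in I_b}\mu_{J_b}(l)\geq q\sigma\left(1-18\cdot9^3\,\xi\log_2q\right)\geq\frac{q\sigma}{12}.
\]
Again, at least $q/72$ of the inner sums are at least $\sigma/24$. For each such $b$, place $\mbZ\in\cZ(n_1,1,L)$ in the columns of $J_b$ and zeros elsewhere. These matrices have rank one, and Proposition~\ref{prop:spread} applies to $f/\sigma$ with $\gamma=4\xi$ and $\mbZ_0=\one\one^\top$. Summing the bounds on $|I_b|$ yields
\[
m\gtrsim q\,n_1\min\{L,\xi^{-2}\}\gtrsim n_1\min\{n_2,q\xi^{-2}\}.
\]
The choice of $q$ now gives \eqref{eq:one}. If $\delta\geq e^{-c_0/\varepsilon}$, then $\xi/\delta\leq e^{c_0/\varepsilon}$, so the third term of \eqref{eq:one} can be dropped.

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
Besides the symmetrization and contraction inequalities \cite{ledoux}, we use four published facts.
\begin{enumerate}
\item[(a)] \emph{Talagrand's inequality} \cite{massart}. Let $Z$ be the supremum, over a countable class of functions bounded by $b$, of the absolute centered sum at independent random points. If each sum has variance at most $V$, then $Z\lesssim\E Z+\sqrt{Vt}+bt$ with probability at least $1-e^{-t}$.
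\item[(b)] \emph{Warren's bound} \cite{warren}, in the form of \cite{goldberg}. For $M\geq D$, any $M$ quadratic polynomials in $D$ variables have at most $(16eM/D)^D$ sign patterns in $\{-1,0,1\}^M$.
\item[(c)] A class of functions bounded by $b$, with VC-subgraph dimension at most $D$, has expected Rademacher supremum $O(b\sqrt{DM})$ on any $M$ points \cite[Sections~2.2 and~2.6]{vdv}.
\item[(d)] \cite[Theorem~2.1]{llv}. Consider a graph on $\nu$ vertices with independent edges of maximal probability $\lambda/\nu$. With probability at least $1-\nu^{-2}$, the following holds for every set of at most $10\nu/\lambda$ vertices. If deleting the edges at those vertices leaves maximal degree $\lambda'$, then the new and old adjacency matrices satisfy $\|\mbA'-\E\mbA\|\lesssim\sqrt\lambda+\sqrt{\lambda'}$.
\end{enumerate}
Chernoff's bound gives $|\Omega|\leq2m$ except with probability $e^{-m/3}\leq e^{-r\nu/3}$. Each of the two arguments below adds a failure probability of at most $e^{-r\nu}$.

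\emph{Proof of \eqref{eq:up1}.}
Let $\cK'$ be the countable set of rational matrices of rank at most $r+1$ with entries in $[-2,2]$. Every $\mbX\in\cK^r$ is an entrywise limit from above of matrices in $\cK'$: approximate its factors and add a small multiple of $\one\one^\top$. Since $\cQ$ is right-continuous, it suffices to bound $Z=m\sup_{\cK'\times\cK'}|\cD-d|$.

Fix the dithers. A condition $\cQ(X_{i,j}+\tau_{i,j})>y$ is equivalent to $X_{i,j}\geq y'$ for some $y'$ independent of $\mbX$. It is therefore a quadratic inequality in the $(r+1)\nu$ entries of the factors of $\mbX$. By (b), the functions $(i,j)\mapsto\cQ(X_{i,j}+\tau_{i,j})$ form a class of VC-subgraph dimension $O(r\nu)$. They are bounded by $2+\Delta$. Symmetrization, contraction for the absolute value, and (c) give
\[
\E Z\lesssim(1+\Delta)\,\E\sqrt{r\nu|\Omega|}\leq(1+\Delta)\,m\sqrt\kappa.
\]
Now apply (a) with $b\lesssim1+\Delta$, $V\leq mb^2$, and $t=r\nu$.

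\emph{Proof of \eqref{eq:up2}.}
For $s\geq\kappa$, let $\mathcal H_s$ be the set of differences $\mbH=\mbX-\mbY$ with $\mbX,\mbY\in\cK^r$ and $d(\mbX,\mbY)\leq s$. These satisfy
\[
\|\mbH\|_{\max}\leq2,\qquad\|\mbH\|_{\mathrm F}^2\leq2sn_1n_2,\qquad\|\mbH\|_\star\leq2\sqrt{rsn_1n_2}.
\]
Let $\mbA$ be an $n_1\times n_2$ matrix with independent Bernoulli$(p/2)$ entries, viewed as a bipartite graph on $\nu$ vertices. Put $\lambda=\nu p/2\in[2,\nu/2]$ and $w=\lceil\nu/\lambda\rceil\leq2\nu/\lambda$.

A fixed set of $w$ vertices meets at most $2\nu$ edges in expectation. By Chernoff's bound and a union bound, every such set meets at most $12\nu$ edges, except with probability $2^{-11\nu}$. On this event, delete the edges at the $w$ vertices of largest degree. At most $12\nu$ edges disappear, and the remaining degrees are at most $24\nu/w\leq24\lambda$. By (d), except with probability $2\nu^{-2}$,
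\[
\sup_{\mbH\in\mathcal H_s}|\langle\mbA-\E\mbA,\mbH\rangle|
\lesssim\sqrt\lambda\sqrt{rsn_1n_2}+\nu\lesssim m\sqrt{\kappa s}.
\]
The supremum never exceeds $2n_1n_2\leq\nu^2$, so its expectation is also $O(m\sqrt{\kappa s})$.

The sampling mask multiplied by independent random signs is a difference of two matrices distributed as $\mbA-\E\mbA$. Symmetrization and contraction thus give $\E Z_s\lesssim m\sqrt{\kappa s}$, where
\[
Z_s=\sup_{\mbH\in\mathcal H_s}\Bigl|\sum_{(i,j)\in\Omega}|H_{i,j}|-p\|\mbH\|_1\Bigr|.
\]
Apply (a) to a countable dense subset of $\mathcal H_s$, with $b=2$, $V\leq2ms$, and $t=2r\nu$. It gives $Z_s\lesssim m\sqrt{\kappa s}$ except with probability $e^{-2r\nu}$.

Take a union bound over $s=2^i\kappa$ with $0\leq i\leq\lceil\log_2(2/\kappa)\rceil$. There are at most $e^\nu$ such values, since $1/\kappa\leq\nu$. Every pair $\mbX,\mbY$ is covered by a value $s$ with $d\leq s\leq2\max\{d,\kappa\}$. This proves \eqref{eq:up2}, without the term $2\Delta$, for unquantized samples. Quantization changes each $|X_{i,j}-Y_{i,j}|$ by at most $\Delta$, and so adds at most $\Delta|\Omega|/m\leq2\Delta$.

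\section{Proof of Lemma~\ref{lem:boolean}}
\label{app:boolean}
Let $P=u^\top\mbC v$. In the $L_p$ norms of the cube, $\|P\|_2\leq1$ and $\|g-P\|_2\leq10^{-3}$. The hypercontractive inequality for degree two \cite[Theorem~9.21]{odonnell} gives $\|P\|_6\leq5\|P\|_2$. Hence
\[
\E P^4=\E[(P-g)P^3]+\E[gP^3]\leq\frac{125}{1000}+\frac{\E P^2+\E P^4}2,
\]
so that $\E P^4\leq5/4$.

In the expansion of $P^4$, a term has nonzero mean only if its four index pairs match in twos or form a rectangle. Therefore
\begin{equation}
\label{eq:fourth}
\E P^4=3\|\mbC\|_{\mathrm F}^4-2\sum_{a,j}c_{aj}^4+6Q,
\qquad Q=\sum_{a\neq b}\sum_{j\neq k}c_{aj}c_{ak}c_{bj}c_{bk}.
\end{equation}
With $R_a=\sum_jc_{aj}^2$ and $K_j=\sum_ac_{aj}^2$, inclusion--exclusion gives
\[
Q=\|\mbC\mbC^\top\|_{\mathrm F}^2-\sum_aR_a^2-\sum_jK_j^2+\sum_{a,j}c_{aj}^4.
\]
Put $\theta=\|\mbC\|_{\max}$, and obtain $\mbC'$ by deleting the rows with $R_a>\theta$. At most $1/\theta$ rows are deleted. The squared column norms of $\mbC'$ thus satisfy $K_j-\theta\leq K_j'\leq K_j$, whence $(K'_j)^2\geq K_j^2-2\theta K_j$. Since $\|\mbC'\mbC'^\top\|_{\mathrm F}=\|\mbC'^\top\mbC'\|_{\mathrm F}$,
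\[
\|\mbC\mbC^\top\|_{\mathrm F}^2\geq\sum_{a:\,R_a>\theta}R_a^2+\sum_j(K_j')^2
\geq\sum_aR_a^2+\sum_jK_j^2-3\theta.
\]
Thus $Q\geq\sum_{a,j}c_{aj}^4-3\theta$. Substituting into \eqref{eq:fourth} gives $5/4\geq3(1-10^{-6})^2-18\theta$, which implies $\theta\geq1/12$.

\begin{thebibliography}{99}
\bibitem{davenport} M.~A. Davenport, Y.~Plan, E.~van den Berg, and M.~Wootters, ``1-bit matrix completion,'' \emph{Inf. Inference}, vol.~3, 2014.
\bibitem{source} A.~Eamaz, F.~Yeganegi, and M.~Soltanalian, ``From quasi-isometric embeddings to finite-volume property: A theoretical framework for quantized matrix completion,'' arXiv:2311.05052.
\bibitem{plan} Y.~Plan and R.~Vershynin, ``Dimension reduction by random hyperplane tessellations,'' \emph{Discrete Comput. Geom.}, vol.~51, 2014.
\bibitem{oymak} S.~Oymak and B.~Recht, ``Near-optimal bounds for binary embeddings of arbitrary sets,'' arXiv:1512.04433.
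\bibitem{jacques} L.~Jacques, ``Small width, low distortions: Quantized random embeddings of low-complexity sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{dms} S.~Dirksen, S.~Mendelson, and A.~Stollenwerk, ``Sharp estimates on random hyperplane tessellations,'' \emph{SIAM J. Math. Data Sci.}, vol.~4, 2022.
\bibitem{cmy} J.~Chen, A.~Mazumdar, and M.~Yuan, ``Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals,'' arXiv:2607.06750.
\bibitem{alon} N.~Alon, ``Problems and results in extremal combinatorics I,'' \emph{Discrete Math.}, vol.~273, 2003.
\bibitem{larsen} K.~G. Larsen and J.~Nelson, ``Optimality of the Johnson--Lindenstrauss lemma,'' in \emph{Proc. FOCS}, 2017.
\bibitem{iwen} M.~Iwen, B.~Schmidt, and A.~Tavakoli, ``Lower bounds on the low-distortion embedding dimension of submanifolds of $\R^n$,'' arXiv:2105.13512.
\bibitem{yi} X.~Yi, C.~Caramanis, and E.~Price, ``Binary embedding: Fundamental limits and fast algorithm,'' in \emph{Proc. ICML}, 2015; arXiv:1502.05746.
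\bibitem{brinkman} B.~Brinkman and M.~Charikar, ``On the impossibility of dimension reduction in $\ell_1$,'' \emph{J. ACM}, vol.~52, 2005.
\bibitem{andoni} A.~Andoni, M.~Charikar, O.~Neiman, and H.~L. Nguyen, ``Near linear lower bound for dimension reduction in $\ell_1$,'' in \emph{Proc. FOCS}, 2011.
\bibitem{regev} O.~Regev, ``Entropy-based bounds on dimension reduction in $L_1$,'' \emph{Israel J. Math.}, vol.~195, 2013.
\bibitem{berinde} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' in \emph{Proc. Allerton Conf.}, 2008.
\bibitem{candesplan} E.~J. Cand\`es and Y.~Plan, ``Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{khotnaor} S.~Khot and A.~Naor, ``Nonembeddability theorems via Fourier analysis,'' \emph{Math. Ann.}, vol.~334, 2006.
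\bibitem{cheeger} J.~Cheeger and B.~Kleiner, ``Metric differentiation, monotonicity and maps to $L^1$,'' \emph{Invent. Math.}, vol.~182, 2010.
\bibitem{leerag} J.~R. Lee and P.~Raghavendra, ``Coarse differentiation and multi-flows in planar graphs,'' \emph{Discrete Comput. Geom.}, vol.~43, 2010.
\bibitem{fkn} E.~Friedgut, G.~Kalai, and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol.~29, 2002.
\bibitem{kindler} G.~Kindler and S.~Safra, ``Noise-resistant Boolean functions are juntas,'' manuscript, 2002.
\bibitem{srebro} N.~Srebro, N.~Alon, and T.~Jaakkola, ``Generalization error bounds for collaborative prediction with low-rank matrices,'' in \emph{Proc. NIPS}, 2004.
\bibitem{negahban} S.~Negahban and M.~J. Wainwright, ``Restricted strong convexity and weighted matrix completion: Optimal bounds with noise,'' \emph{J. Mach. Learn. Res.}, vol.~13, 2012.
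\bibitem{llv} C.~M. Le, E.~Levina, and R.~Vershynin, ``Concentration and regularization of random graphs,'' \emph{Random Struct. Algorithms}, vol.~51, 2017; arXiv:1506.00669.
\bibitem{benefraim} L.~Ben Efraim and F.~Lust-Piquard, ``Poincar\'e type inequalities on the discrete cube and in the CAR algebra,'' \emph{Probab. Theory Related Fields}, vol.~141, 2008.
\bibitem{ivanisvili} P.~Ivanisvili, D.~Li, R.~van Handel, and A.~Volberg, ``Improving constant in end-point Poincar\'e inequality on Hamming cube,'' arXiv:1811.05584.
\bibitem{ledoux} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{massart} P.~Massart, ``About the constants in Talagrand's concentration inequalities for empirical processes,'' \emph{Ann. Probab.}, vol.~28, 2000.
\bibitem{warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
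\bibitem{goldberg} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol.~18, 1995.
\bibitem{vdv} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{odonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
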